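\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Sign}{Sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\partial_t}
\newcommand{\ph}{\varphi}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\eps}{\varepsilon}

\title{Sliding modes for conserved phase field systems\\ beyond the internal energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the conserved phase field system for a temperature $\chi$ and an order parameter $\ph$ in a smooth bounded domain of dimension at most three, with a sign feedback in the energy balance. Colturato proved that a large gain drives the internal energy $\chi+\ell\ph$ to a prescribed target in finite time. We obtain sliding modes for $\chi+b\ph$ with any real $b$, in particular for the temperature, from an arbitrarily early time and for all solutions with finite-energy data. With the sign of $L^2$, this holds for everywhere defined potentials with locally Lipschitz derivative, for the logarithmic potential in dimension at most two, and for sufficiently singular potentials in dimension three. With the sign of $(H^1)^*$, it holds for all semiconvex potentials of the usual class. For the double obstacle potential and the sign of $L^2$, it fails for every $b\ne\ell$. For the three-dimensional logarithmic potential and the sign of $L^2$, we prove permanent sliding after a finite, possibly large, time. Under further assumptions we determine the asymptotic reaching time and prove uniqueness for large gains.

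\vspace{2mm}
\noindent\textbf{AMS (MOS) subject classification:} 35K25, 35K61, 93B52, 93C20, 80A22.
\end{abstract}

\section{Introduction}
Phase separation in a binary mixture is commonly modelled by the Cahn--Hilliard equation \cite{CH}. When heat conduction is taken into account, one obtains the conserved phase field system \cite{Cag}. We consider this system with a feedback heat source:
\begin{gather}
\dt(\chi+\ell\ph)-\Delta\chi+\rho\sigma=f,\qquad \sigma\in\Sign(\chi+b\ph-\kappa^*),\label{i1}\\
\dt\ph-\Delta\mu=0,\qquad \mu=-\nu\Delta\ph+\xi+\pi(\ph)-\gamma\chi,\qquad \xi\in\beta(\ph),\label{i2}
\end{gather}
in $\Omega\times(0,T)$, with homogeneous Neumann conditions and initial data $\chi_0,\ph_0$. Here $\chi$ is the relative temperature, $\ph$ the order parameter and $\mu$ the chemical potential. The derivative of the potential is split into a maximal monotone graph $\beta$ and a Lipschitz function $\pi$. The feedback has gain $\rho>0$, and $\Sign z=z/\|z\|$ for $z\neq0$, as in the unit feedback laws of \cite{Orl}. The sliding mode control (SMC) problem asks whether a large gain brings the state to the manifold
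\[
\chi+b\ph=\kappa^*
\]
in finite time and keeps it there.

For the nonconserved Caginalp system, Barbu, Colli, Gilardi, Marinoschi and Rocca \cite{BCGMR} gave a positive answer for every $b$. See \cite{Col16} for general monotone perturbations and \cite{CM} for a model with thermal memory. The conserved system was treated by Colturato \cite{Col}, whose paper is our starting point. He proved existence for every $b$. For $b=\ell$ he also proved uniqueness and, with the sign of $L^2(\Omega)$ and regular initial data, the existence of sliding modes. He pointed out that his analysis of the feedback covers only this combination, which is the internal energy. Other SMC results for Cahn--Hilliard type models \cite{CGMR,CGM,Col20} steer the order parameter. To our knowledge, sliding modes for \eqref{i1}--\eqref{i2} with $b\ne\ell$ have not been obtained, even in the case $b=0$ of a prescribed temperature.

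The difficulty is that on the manifold the control must compensate the term $(\ell-b)\dt\ph$. In the nonconserved system the natural estimates bound $\dt\ph$ in $L^\infty(0,T;L^2(\Omega))$. In the conserved system they bound it only in $L^\infty(0,T;H^1(\Omega)^*)$.

Our main result, Theorem~\ref{T:smc}, gives sliding from an arbitrarily early time, for every solution with finite-energy data, in three cases:
\begin{itemize}
\item the sign of $L^2$, $b=\ell$ and any $\beta$, which is the result of \cite{Col} without additional regularity of the data;
\item the sign of $L^2$, any $b$, and a class of locally Lipschitz $\beta$ that includes the quartic potential and the two-dimensional logarithmic potential;
\item the sign of $(H^1)^*$, any $b$ and any $\beta$.
\end{itemize}
If the source is bounded for all times and the potential on the manifold is bounded below, the gain threshold does not depend on $T$. Theorem~\ref{T:time} gives the asymptotic reaching time and, for data off the manifold, uniqueness for large gains. In the second case it needs a growth condition on $\beta$ or more regularity of $\ph_0$.

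We then consider the sign of $L^2$ with the remaining potentials. After any fixed positive time, the state is off the manifold for a total time $O(\rho^{-4})$ within $(0,T)$. For the three-dimensional logarithmic potential, sliding eventually becomes permanent (Theorem~\ref{T:gen}). For the double obstacle potential and any $b\ne\ell$, there are smooth data whose solutions slide for a while and then leave the manifold, however large the gain is (Theorem~\ref{T:cex}). Thus, for the sign of $L^2$, the conclusion of Theorem~\ref{T:smc} holds for all potentials if and only if $b=\ell$.

The proofs rest on estimates independent of $\rho$, whereas the higher estimates of \cite{Col} grow like $\rho^{1/2}$. Their source is a bound for the control $\rho\sigma$ in $L^1(0,T;H^1(\Omega)^*)$, which follows from the radial form of the feedback. We borrow the test functions of the higher estimate from \cite{Col}, and the differential inequality for the distance to the manifold from \cite{BCGMR}. The separation arguments follow known ideas: see \cite{MZ,LP,GGG} for positive times and \cite{AW} for large times.

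Section 2 contains the assumptions and statements. Existence, uniform estimates and regularity occupy Sections 3--5. The positive results on sliding modes are proved in Sections 6--8, and the counterexample in Section 9.

\section{Main results}
\subsection{Preliminary assumptions}
Let $\Omega\subset\R^N$, $1\le N\le3$, be a bounded connected open set with smooth boundary. We put
\[
H=L^2(\Omega),\qquad V=H^1(\Omega),\qquad W=\{u\in H^2(\Omega):\partial_{\bf n}u=0\text{ on }\partial\Omega\},
\]
so that $V\subset H\subset V^*$. The norm and inner product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and $\langle\cdot,\cdot\rangle$ is the pairing of $V^*$ with $V$. The mean value is $m(z)=|\Omega|^{-1}\langle z,1\rangle$. We shall use Agmon's inequality
\begin{equation}\label{agmon}
\|z\|_\infty\le c\|z\|_V^{1/2}\|z\|_W^{1/2}\le c\|z\|^{1/4}\|z\|_W^{3/4},\qquad z\in W.
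\end{equation}

\subsection{Operators}
\paragraph{The operators $\Lambda$ and $\mathcal N$.}
Define $\Lambda:V\to V^*$ by $\langle\Lambda u,z\rangle=(\nabla u,\nabla z)$, so that $\Lambda=-\Delta$ on $W$. The inner product of $V^*$ is $(u,z)_{V^*}=\langle u,(I+\Lambda)^{-1}z\rangle$. Hence
\begin{equation}\label{pos}
(\Lambda z,z)_{V^*}=\|z\|^2-\|z\|_{V^*}^2\ge0,\qquad z\in V.
\end{equation}
Let $\mathcal N$ be the inverse of $\Lambda$ on elements of mean zero. On these elements $\|z\|_*:=\langle z,\mathcal Nz\rangle^{1/2}$ is equivalent to $\|z\|_{V^*}$, and
\begin{equation}\label{interp}
\|z\|^2\le\|z\|_*\|\nabla z\|\qquad\text{if }z\in V,\ m(z)=0.
\end{equation}

\paragraph{The operator $\Sign_X$.}
Throughout the paper $X$ is either $H$ or $V^*$. We set $\Sign_Xz=\{z/\|z\|_X\}$ for $z\ne0$, while $\Sign_X0$ is the closed unit ball of $X$. The feedback of \cite{Col} corresponds to $X=H$.

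\paragraph{The potential.}
The potential is $\hb+\widehat\pi$, where
\begin{equation}\label{pot}
\begin{gathered}
\hb:\R\to[0,+\infty]\text{ is convex and l.s.c.},\qquad \hb(0)=0,\qquad\beta:=\partial\hb,\\
\widehat\pi\in C^1(\R),\qquad\pi:=\widehat\pi'\text{ is Lipschitz continuous}.
\end{gathered}
\end{equation}
Some statements require one of the following conditions.
\begin{itemize}
\item[(L)] $D(\beta)$ is open, and $\beta$ is single-valued and locally Lipschitz on $D(\beta)$.
\item[(S)] Condition (L) holds together with one of the following, where $k_1,k_2>0$:
\begin{itemize}
\item[(S1)] $D(\beta)=\R$;
\item[(S2)] $N\le2$, $D(\beta)=(-1,1)$ and $|\beta(r)|\ge k_1|\ln(1-|r|)|-k_2$;
\item[(S3)] $N=3$, $D(\beta)=(-1,1)$ and $|\beta(r)|\ge k_1(1-|r|)^{-1/3}-k_2$.
\end{itemize}
\end{itemize}
There is no growth restriction in (S1). The logarithmic potential, for which $\beta(r)=\ln\frac{1+r}{1-r}$, satisfies (L), and it satisfies (S) if $N\le2$. The double obstacle potential is given by
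\begin{equation}\label{obst}
\hb=0\text{ on }[-1,1],\qquad\hb=+\infty\text{ elsewhere},\qquad\pi(r)=-k_0r,\quad k_0>0.
\end{equation}

\subsection{Setting of the problem and results}
Our standing assumptions are \eqref{pot} and
\begin{gather}
\ell,\nu,\gamma>0,\qquad b\in\R,\qquad f\in L^\infty(0,T;H),\qquad\kappa^*\in W,\label{dat1}\\
\chi_0\in H,\qquad\ph_0\in V,\qquad\hb(\ph_0)\in L^1(\Omega),\qquad m_0:=m(\ph_0)\in\operatorname{int}D(\beta).\label{dat2}
\end{gather}
We fix $M$ such that
\begin{equation}\label{M}
\|f\|_{L^\infty(0,T;H)}+\|\kappa^*\|_W+\|\chi_0\|+\|\ph_0\|_V+\|\hb(\ph_0)\|_1\le M.
\end{equation}
Unless stated otherwise, constants $c,c_0,c_1$ depend only on $\Omega$, $T$, $\ell,\nu,\gamma,b$, the potential, $m_0$ and $M$. They never depend on $\rho$ or on the choice of a solution.

A solution of Problem $(P)$ is a quintuple with
\begin{equation}\label{reg}
\begin{gathered}
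\chi\in H^1(0,T;V^*)\cap L^2(0,T;V),\qquad\sigma\in L^\infty(0,T;X),\\
\ph\in H^1(0,T;V^*)\cap L^\infty(0,T;V)\cap L^2(0,T;W),\\
\mu\in L^2(0,T;V),\qquad\xi\in L^2(0,T;H),
\end{gathered}
\end{equation}
such that $\chi(0)=\chi_0$, $\ph(0)=\ph_0$ and, for almost every time,
\begin{gather}
\dt(\chi+\ell\ph)+\Lambda\chi+\rho\sigma=f\quad\text{in }V^*,\label{P1}\\
\dt\ph+\Lambda\mu=0\ \text{ in }V^*,\qquad\mu=\nu\Lambda\ph+\xi+\pi(\ph)-\gamma\chi,\qquad\xi\in\beta(\ph)\ \text{ a.e. in }\Omega,\label{P2}\\
\sigma\in\Sign_X\kappa,\qquad\text{where }\kappa:=\chi+b\ph-\kappa^*.\label{P3}
\end{gather}
Note that $\chi,\ph,\kappa\in C^0([0,T];H)$ and $m(\ph(t))=m_0$. We write $\kappa_0=\kappa(0)$. A combination $a\chi+b\ph-\kappa^*$ with $a>0$ reduces to this form on division by $a$, which does not change its sign.

For statements on the half-line we assume that
\begin{equation}\label{glob}
f\in L^\infty(0,\infty;H),\qquad\inf_{r\in\R}\Big(\hb(r)+\widehat\pi(r)+\frac{\gamma b}2r^2\Big)>-\infty.
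\end{equation}
The quartic, logarithmic and double obstacle potentials satisfy the second condition for every $b$.

\begin{theorem}[Existence]\label{T:ex}
For $X=H$ or $X=V^*$ and every $\rho>0$, Problem $(P)$ has a solution.
\end{theorem}

The case $X=H$ is due to Colturato \cite{Col}. If $f\in L^\infty(0,\infty;H)$, solutions on $[0,\infty)$ are obtained by concatenation.

\begin{theorem}[Sliding mode control]\label{T:smc}
Assume \eqref{pot}, \eqref{dat1}--\eqref{dat2} and one of the following:
\begin{itemize}
\item[{\rm(i)}] $X=H$ and $b=\ell$;
\item[{\rm(ii)}] $X=H$, $b$ is arbitrary and {\rm(S)} holds;
\item[{\rm(iii)}] $X=V^*$ and $b$ is arbitrary.
\end{itemize}
For every $\delta\in(0,T)$ there is $\rho^*>0$, depending on the data only through $M$ and $m_0$, such that for $\rho>\rho^*$ every solution of $(P)$ satisfies
\begin{equation}\label{slide}
\chi(t)+b\ph(t)=\kappa^*\quad\text{a.e. in }\Omega,\qquad\text{for every }t\in[\delta,T].
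\end{equation}
If \eqref{glob} holds, $\rho^*$ can be chosen so that every solution on $[0,\infty)$ satisfies this identity for all $t\ge\delta$.
\end{theorem}

\begin{theorem}[Reaching time and uniqueness]\label{T:time}
Assume {\rm(i)}, or {\rm(iii)}, or {\rm(ii)} together with one of the conditions
\begin{gather}
D(\beta)=\R\quad\text{and}\quad\beta'(r)\le k(1+r^4)\ \text{ a.e., for some }k>0,\label{quintic}\\
\ph_0\in W\quad\text{and}\quad\ph_0(\overline\Omega)\subset D(\beta).\label{sep0}
\end{gather}
For large $\rho$, let $T^*$ be the least time such that $\kappa=0$ on $[T^*,T]$. Then, uniformly over all solutions,
\begin{equation}\label{time}
\rho T^*\le\|\kappa_0\|_X+c\rho^{-1/4},\qquad\lim_{\rho\to\infty}\rho T^*=\|\kappa_0\|_X.
\end{equation}
Under \eqref{sep0} the constant may also depend on $\ph_0$. If $\kappa_0\ne0$ and $\rho$ is large enough, the components $\chi,\ph,\sigma$ of the solution are unique.
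\end{theorem}

\begin{theorem}[General potentials]\label{T:gen}
Let $X=H$ and $b\in\R$.
\begin{itemize}
\item[{\rm(a)}] If $\delta\in(0,T)$ and $\rho>c/\delta$, every solution satisfies
\[
\sup_{[\delta,T]}\|\kappa\|+\rho\,\big|\{t\in(\delta,T):\kappa(t)\ne0\}\big|\le c\,\delta^{-2}\rho^{-3}.
\]
\item[{\rm(b)}] Assume {\rm(L)} and \eqref{glob}. There is $\rho^*>0$ such that, for $\rho>\rho^*$ and every solution on $[0,\infty)$, we have $\kappa=0$ on $[T^*,\infty)$ for some finite $T^*$.
\end{itemize}
\end{theorem}

\begin{theorem}[Loss of sliding]\label{T:cex}
Let $X=H$, $b\ne\ell$, $f=0$ and $0<t_1<T$, and let the potential be \eqref{obst}. There are $\kappa^*,\chi_0,\ph_0\in W\cap C^\infty(\overline\Omega)$, with $\|\ph_0\|_\infty<1$, that have the following property. For all sufficiently large $\rho$, every solution satisfies $\kappa=0$ on $[0,t_1]$, but $\kappa$ does not vanish identically on any interval $(t_1,t_1+\tau)\subset(t_1,T)$ with $\tau>0$.
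\end{theorem}

\paragraph{Remark.}
For these data \eqref{slide} fails for every $\delta\le t_1$ and all large gains. A later return to the manifold is not excluded. We give no bound for the time $T^*$ in Theorem~\ref{T:gen}(b).

\paragraph{Change of variables.}
Put $\pi_b(r)=\pi(r)+\gamma br$. Equations \eqref{P1}--\eqref{P2} become
\begin{gather}
\dt\kappa+\Lambda\kappa+\rho\sigma=g:=f-\Lambda\kappa^*+b\Lambda\ph-(\ell-b)\dt\ph,\label{K}\\
\dt\ph+\Lambda\mu=0,\qquad\mu=\nu\Lambda\ph+\xi+\pi_b(\ph)-\gamma(\kappa+\kappa^*),\qquad\xi\in\beta(\ph).\label{Ph}
\end{gather}
We call \eqref{Ph} the phase equation with input $\kappa$.

\section{Existence}
We begin with three standard tools, which are also used in later sections.

\begin{lemma}\label{L:ell}
Let $u\in W$ and $\xi\in H$ satisfy $\xi\in\beta(u)$ a.e., $m(u)=m_0$ and $\|u\|_V\le R$. If $G:=\nu\Lambda u+\xi\in V$, then
\[
\|\Lambda u\|^2+\|G\|_V\le c_R(1+\|\nabla G\|).
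\]
\end{lemma}
\begin{proof}
By Jensen's inequality, $J_\eps=(I+\eps\Lambda)^{-1}$ does not increase $\int_\Omega\hb$. Hence $0\ge(\xi,J_\eps u-u)=-\eps(\xi,J_\eps\Lambda u)$, and letting $\eps\to0$ gives $(\xi,\Lambda u)\ge0$. Therefore $\nu\|\Lambda u\|^2\le(G,\Lambda u)\le R\|\nabla G\|$.

Choose $r_0>0$ with $m_0\pm r_0\in D(\beta)$. The subgradient inequality gives $r_0|\xi|\le\xi(u-m_0)+\max_\pm\hb(m_0\pm r_0)$ (cf.\ \cite{MZ,GMS}). Moreover $(\xi,u-m_0)\le(G,u-m_0)\le c_R\|\nabla G\|$. This bounds $m(G)=m(\xi)$, and Poincar\'e's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{L:stab}
Let $\ph_1,\ph_2$ solve the phase equation with inputs $\kappa_1,\kappa_2$, with the regularity \eqref{reg} and the same mean value. Then $u=\ph_1-\ph_2$ satisfies
\begin{equation}\label{stab}
\frac d{dt}\|u\|_*^2+\nu\|\nabla u\|^2\le c\|u\|_*^2+c\|\kappa_1-\kappa_2\|_{V^*}^2.
\end{equation}
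\end{lemma}
\begin{proof}
Testing the difference by $\mathcal Nu$ and using the monotonicity of $\beta$, we get
\[
\tfrac12\tfrac d{dt}\|u\|_*^2+\nu\|\nabla u\|^2\le c\|u\|^2+\gamma\|\kappa_1-\kappa_2\|_{V^*}\|u\|_V.
\]
Now apply \eqref{interp} and the inequalities of Poincar\'e and Young.
\end{proof}

\paragraph{The energy identity.}
Let \eqref{reg}--\eqref{P2} hold. Set $\mathcal E(u)=\frac\nu2\|\nabla u\|^2+\int_\Omega\hb(u)$ on $V$, and $\mathcal E=+\infty$ on $V^*\setminus V$. This functional is convex and l.s.c.\ on $V^*$. The function
\begin{equation}\label{G}
G:=\nu\Lambda\ph+\xi=\mu-\pi(\ph)+\gamma\chi
\end{equation}
belongs to $L^2(0,T;V)$, and $(I+\Lambda)G$ is a subgradient of $\mathcal E$ at $\ph$ in the Hilbert space $V^*$. By the chain rule \cite[Lemme 3.3]{Bre}, $\mathcal E(\ph)$ is absolutely continuous on $[0,T]$ with derivative $\langle\dt\ph,G\rangle$. Since $\|\nabla\mu\|=\|\dt\ph\|_*$, this reads
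\begin{equation}\label{chain}
\frac d{dt}\mathcal E(\ph)+\|\dt\ph\|_*^2=\langle\dt\ph,\gamma\chi-\pi(\ph)\rangle.
\end{equation}
Put $\Phi=1+\mathcal E(\ph)+\frac\gamma{2\ell}\|\chi\|^2$, so that $\|\ph\|_V^2+\|\pi(\ph)\|_V^2\le c\Phi$. Adding \eqref{P1} tested by $\gamma\chi/\ell$ and using Young's inequality, we obtain
\begin{equation}\label{en}
\Phi'+\frac12\|\dt\ph\|_*^2+\frac\gamma\ell\|\nabla\chi\|^2\le c\Phi-\frac\gamma\ell\langle\rho\sigma,\chi\rangle.
\end{equation}

\paragraph{Proof of Theorem~\ref{T:ex}.}
The existence theorem of \cite{Col} states the following. Let $A$ be maximal monotone in $H$, of at most linear growth, with $0\in A(0)$. For $f\in L^2(0,T;H)$ and data as in \eqref{dat2}, the system \eqref{reg}--\eqref{P2} has a solution with $\rho\sigma\in A(\kappa)$ and $\sigma\in L^\infty(0,T;H)$. It is stated for $N=3$, and its proof applies unchanged to $N\le2$. The choice $A=\rho\Sign_H$ settles the case $X=H$.

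Let $X=V^*$ and $t_j=jT/n$. On $(t_j,t_{j+1})$ we apply the constant control
\[
\sigma_n=\kappa_n(t_j)/\|\kappa_n(t_j)\|_{V^*}\in H,
\]
with $\sigma_n=0$ if $\kappa_n(t_j)=0$. The quoted theorem, with $A=0$ and source $f-\rho\sigma_n$, solves \eqref{P1}--\eqref{P2} on each interval in turn.

Since $\|\sigma_n\|_{V^*}\le1$, inequality \eqref{en} and Gronwall's lemma bound $\Phi_n$ and the dissipation independently of $n$. Lemma~\ref{L:ell}, \eqref{G} and \eqref{P1} then bound all the norms in \eqref{reg}. Along a subsequence we have weak or weak-star convergence in those spaces. By \cite[Corollary 4]{Sim}, also $\ph_n\to\ph$ in $C^0([0,T];H)$ and $\kappa_n\to\kappa$ in $C^0([0,T];V^*)$. The limit satisfies \eqref{P1}--\eqref{P2}, the inclusion following from maximal monotonicity. Finally, $\|\sigma\|_{V^*}\le1$ a.e., and $\sigma_n(t)\to\kappa(t)/\|\kappa(t)\|_{V^*}$ in $V^*$ for a.e.\ $t$ with $\kappa(t)\ne0$. This proves \eqref{P3}.\qed

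\section{Global a priori estimates}
In this section we consider any solution of $(P)$, with arbitrary $\rho$, $b$, $\beta$ and either choice of $X$.

\paragraph{First a priori estimate.}
We claim that
\begin{equation}\label{L1}
\int_s^t\|\rho\sigma\|_{V^*}\le\|\kappa(s)\|_{V^*}+\int_s^t\|g\|_{V^*},\qquad0\le s\le t\le T.
\end{equation}
At almost every time with $\kappa\ne0$, $\sigma$ is a positive multiple of $\kappa$, so $(\sigma,\kappa)_{V^*}=\|\sigma\|_{V^*}\|\kappa\|_{V^*}$. Taking the $V^*$ product of \eqref{K} with $\kappa/\|\kappa\|_{V^*}$ and using \eqref{pos}, we find
\[
\frac d{dt}\|\kappa\|_{V^*}+\|\rho\sigma\|_{V^*}\le\|g\|_{V^*}.
\]
At almost every time with $\kappa=0$, both $\dt\kappa$ and $\frac d{dt}\|\kappa\|_{V^*}$ vanish. Then $\rho\sigma=g$, and the inequality holds again. Integration gives \eqref{L1}.

\paragraph{Second a priori estimate.}
We have $\chi=\kappa+(\kappa^*-b\ph)$ and $\langle\sigma,\kappa\rangle\ge\|\kappa\|_X$. Hence \eqref{en} yields
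\begin{equation}\label{en2}
\Phi'+\frac12\|\dt\ph\|_*^2+\frac\gamma\ell\big(\|\nabla\chi\|^2+\rho\|\kappa\|_X\big)\le c\Phi+c\Phi^{1/2}\|\rho\sigma\|_{V^*}.
\end{equation}
For $J=[s,s+\tau]\subset[0,T]$ with $\tau\le1$, consider the finite quantity
\[
S=\sup_J\Phi+\int_J\big(\|\dt\ph\|_*^2+\|\nabla\chi\|^2+\rho\|\kappa\|_X\big).
\]
Since $\|g\|_{V^*}\le c(\Phi^{1/2}+\|\dt\ph\|_*)$, estimate \eqref{L1} gives $\int_J\|\rho\sigma\|_{V^*}\le c\Phi(s)^{1/2}+c\tau^{1/2}S^{1/2}$. Integrating \eqref{en2}, we infer that
\[
S\le c\Phi(s)+c\Phi(s)^{1/2}S^{1/2}+c\tau^{1/2}S.
\]
Thus $S\le c\Phi(s)$ if $\tau$ is smaller than a number independent of $\rho$. We iterate finitely many times and then apply Lemma~\ref{L:ell} to \eqref{G}. The result is
\begin{equation}\label{E1}
\sup_{[0,T]}\Phi+\int_0^T\big(\|\dt\ph\|_*^2+\|\kappa\|_V^2+\|\ph\|_W^2+\rho\|\kappa\|_X\big)\le c.
\end{equation}

\paragraph{Third a priori estimate.}
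Write $D_hu(t)=(u(t+h)-u(t))/h$ for $h>0$. Apply \eqref{stab} to $\ph(\cdot+h)$ and $\ph$, multiply by $t/h^2$ and integrate. By Jensen's inequality,
\[
\int_0^{T-h}\|D_h\ph\|_*^2\le c,\qquad\int_0^{T-h}t\|D_h\kappa\|_{V^*}^2\,dt\le\int_0^Tt\|\dt\kappa\|_{V^*}^2\,dt<\infty.
\]
Letting $h\to0$, we see that $Z:=\int_0^Tt\|\nabla\dt\ph\|^2dt$ is finite and
\begin{equation}\label{Z}
\operatorname*{ess\,sup}_{(0,T)}t\|\dt\ph\|_*^2+Z\le c+c\int_0^Tt\|\dt\kappa\|_{V^*}^2\,dt.
\end{equation}
From \eqref{interp} and \eqref{E1} we deduce
\begin{equation}\label{gZ}
\int_0^Tt\|g\|^2dt\le c+c\int_0^Tt\|\dt\ph\|_*\|\nabla\dt\ph\|\,dt\le c(1+Z^{1/2}).
\end{equation}
If $X=H$, then $g-\rho\sigma\in L^2(s,T;H)$ for every $s>0$. Linear parabolic regularity in \eqref{K} gives $\kappa\in H^1(s,T;H)\cap L^2(s,T;W)$ for every $s>0$. For both choices of $X$ we may therefore take the $X$ product of \eqref{K} with $\dt\kappa$.

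Set $q=\|\nabla\kappa\|^2$ if $X=H$, and $q=\|\kappa\|^2-\|\kappa\|_{V^*}^2$ if $X=V^*$. In both cases $0\le q\le\|\kappa\|_V^2$. As $(\sigma,\dt\kappa)_X=\frac d{dt}\|\kappa\|_X$ a.e., we obtain
\[
\|\dt\kappa\|_X^2+\frac d{dt}\big(q+2\rho\|\kappa\|_X\big)\le\|g\|_X^2\le\|g\|^2.
\]
Multiply by $(t-s)_+$, integrate, and let $s\to0$. By \eqref{E1} and \eqref{gZ},
\[
\sup_{(0,T]}tq+\int_0^Tt\|\dt\kappa\|_X^2\,dt\le c(1+Z^{1/2}).
\]
Together with \eqref{Z}, this gives $Z\le c(1+Z^{1/2})$. We conclude that
\begin{equation}\label{E2}
\operatorname*{ess\,sup}_{(0,T)}t\big(\|\dt\ph\|_*^2+q\big)+\int_0^Tt\big(\|\nabla\dt\ph\|^2+\|\dt\kappa\|_X^2\big)\,dt\le c.
\end{equation}

\paragraph{Summary of the a priori estimates.}
By \eqref{interp}, \eqref{E1} and \eqref{E2}, for $s\in(0,T)$ we have
\begin{equation}\label{E3}
\int_s^T\|\dt\ph\|^2\le cs^{-1/2},\qquad\int_s^T\|\dt\kappa\|_X^2\le cs^{-1},\qquad\int_0^Tt^2\|\dt\ph\|^4dt\le c.
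\end{equation}
If $X=H$, then $\|\nabla G\|\le ct^{-1/2}$, and Lemma~\ref{L:ell} gives, for a.e.\ $t$,
\begin{gather}
\|\ph\|_W^2+\|G\|_V+\|\mu\|_V+\|\xi\|\le ct^{-1/2},\label{E4}\\
\|g\|\le ct^{-1/4}+|\ell-b|\,\|\dt\ph\|.\label{gH}
\end{gather}
If $X=V^*$, we have directly
\begin{equation}\label{gV}
\|g\|_{V^*}\le ct^{-1/2}.
\end{equation}
The first bound in \eqref{E3} implies $\int_{t/2}^t\|\dt\ph\|\le ct^{1/4}$. Summing over dyadic intervals, we find for both choices of $X$ that
\begin{equation}\label{gint}
\int_0^t\|g\|_X\le ct^{1/4},\qquad\int_0^Tt^2\|g\|_X^4\,dt\le c.
\end{equation}

\paragraph{Remark.}
For $X=V^*$ the control still belongs to $H$ at almost every time. Off the manifold it is a multiple of $\kappa$, and on the manifold it equals $g$, which satisfies \eqref{gZ}.

\section{Regularity}
The aim of this section is a pointwise bound in time for $\|g\|$ when $X=H$ and $b\ne\ell$. The first lemma is a separation property of the kind studied in \cite{MZ,LP,GGG}. We include a proof of the form we need.

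\begin{lemma}\label{L:sep}
Assume {\rm(L)}. Let $u\in W$ with $u\in D(\beta)$ a.e.\ and $\beta(u)\in H$, and put $G=\nu\Lambda u+\beta(u)$. Then
\begin{equation}\label{Lp}
\|\beta(u)\|_p\le\|G\|_p,\qquad2\le p\le\infty.
\end{equation}
If {\rm(S)} holds and $\|u\|_V+\|G\|_V\le R$, then $u(\overline\Omega)$ lies in a compact interval $K_R\subset D(\beta)$ independent of $u$.
\end{lemma}
\begin{proof}
Let $P_j$ be the projections onto compact intervals that contain $0$ and increase to $D(\beta)$. Test the equation by $|\beta(P_ju)|^{p-2}\beta(P_ju)$ with $p<\infty$. The gradient term is nonnegative, so $\|\beta(P_ju)\|_p\le\|G\|_p$. Letting $j\to\infty$, and then $p\to\infty$, proves \eqref{Lp}.

In the rest of the proof the constants depend on $R$. By \eqref{Lp} with $p=2$ we have $\|u\|_W\le c$, which settles (S1). In the other cases choose $x_0\in\overline\Omega$ where $|u|$ is maximal, and put $\eps=1-|u(x_0)|\ge0$. We must bound $\eps$ from below.

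Assume (S2). Let $r\in(0,e^{-2})$ satisfy $\eps\le r^{1/2}$. Since $W\subset C^{0,1/2}(\overline\Omega)$, we have $1-|u|\le cr^{1/2}$ on $\Omega\cap B_r(x_0)$, a set of measure at least $r^2/c$. On this set $|\beta(u)|\ge\frac{k_1}2|\ln r|-c$. Use \eqref{Lp} with $p=|\ln r|$ and the inequality $\|G\|_p\le c\sqrt p\,\|G\|_V$, valid for $N\le2$. As $r^{2/p}=e^{-2}$, we obtain $|\ln r|\le c+c|\ln r|^{1/2}$. Hence every such $r$ is bounded below by a positive constant, and so is $\eps$.

Assume (S3). Since $V\subset L^6(\Omega)$, \eqref{Lp} and elliptic regularity bound $u$ in $W^{2,6}(\Omega)\subset C^{1,1/2}(\overline\Omega)$. We have $\nabla u(x_0)=0$; at a boundary point this uses the Neumann condition. Therefore $1-|u(x)|\le\eps+c|x-x_0|^{3/2}$, and \eqref{Lp} with $p=6$ gives
\[
\int_\Omega\big(\eps+c|x-x_0|^{3/2}\big)^{-2}dx\le c.
\]
The integral tends to $+\infty$ as $\eps\to0$, uniformly in $x_0\in\overline\Omega$. This completes the proof.
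\end{proof}

\begin{lemma}\label{L:H}
Let $X=H$ and $0<s<s+\tau<s'\le T$. Suppose that, a.e.\ in $\Omega\times(s,s')$, $\ph$ takes values in an interval on which $\beta$ is single-valued with Lipschitz constant $L$. Then
\[
\|g(t)\|^2\le c\big((\tau^{-1}+L^2)s^{-1/2}+s^{-1}\big)\qquad\text{for a.e. }t\in(s+\tau,s').
\]
\end{lemma}
\begin{proof}
Apply $D_h$ to \eqref{Ph} and test by $D_h\ph$. On $(s,s'-h)$ we obtain
\[
\frac12\frac d{dt}\|D_h\ph\|^2+\nu\|\Lambda D_h\ph\|^2=\big(\gamma D_h\kappa-D_h\xi-D_h\pi_b(\ph),\Lambda D_h\ph\big).
\]
Since $|D_h\xi|\le L|D_h\ph|$, it follows that
\[
\frac d{dt}\|D_h\ph\|^2\le c(1+L^2)\|D_h\ph\|^2+c\|D_h\kappa\|^2.
\]
For $t\in(s+\tau,s'-h)$, integrate over $(t-\tau,t)$ against the affine weight that grows from $0$ to $1$. This gives
\[
\|D_h\ph(t)\|^2\le c(\tau^{-1}+L^2)\int_s^T\|\dt\ph\|^2+c\int_s^T\|\dt\kappa\|^2.
\]
Let $h\to0$ and use \eqref{E3} and \eqref{gH}.
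\end{proof}

\section{Sliding mode control}
Here we prove Theorem~\ref{T:smc}.

\paragraph{The distance to the manifold.}
For any solution, $\Upsilon=\|\kappa\|_X$ is continuous on $[0,T]$ and, by \eqref{E2}, locally absolutely continuous on $(0,T]$. Where $\Upsilon>0$, we take the $X$ product of \eqref{K} with $\sigma$ and use $q\ge0$. Where $\Upsilon=0$, its derivative vanishes a.e. Hence
\begin{equation}\label{ups}
\Upsilon'\le(\|g\|_X-\rho)\,\mathbf 1_{\{\Upsilon>0\}}\qquad\text{a.e. in }(0,T).
\end{equation}
By \eqref{gint},
\begin{equation}\label{off}
\rho\,\big|\{s\in(0,t):\Upsilon(s)>0\}\big|\le\|\kappa_0\|_X+ct^{1/4}\le c_0.
\end{equation}
We record two consequences, valid for all $b$ and $\beta$.
\begin{itemize}
\item[(A)] Every subinterval of $[0,T]$ longer than $c_0/\rho$ contains a zero of $\kappa$.
\item[(B)] If $\kappa(s)=0$ and $\|g\|_X\le\rho$ a.e.\ in $(s,t)$, then $\kappa=0$ on $[s,t]$.
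\end{itemize}

\paragraph{Existence of sliding modes.}
We claim that $\|g\|_X\le C_\delta$ a.e.\ in $(\delta/2,T)$, with $C_\delta$ independent of $\rho$. In cases (i) and (iii) this follows from \eqref{gH} and \eqref{gV}, respectively. In case (ii), \eqref{E1}, \eqref{E4} and Lemma~\ref{L:sep} confine $\ph$ to a fixed compact subinterval of $D(\beta)$ for $t>\delta/4$. The claim then follows from Lemma~\ref{L:H} with $s=\tau=\delta/4$ and $s'=T$.

Let $\rho>\rho^*:=\max\{C_\delta,2c_0/\delta\}$. By (A), $\kappa$ vanishes at some point of $[\delta/2,\delta]$. By (B), it vanishes from that point on. This is \eqref{slide}.

\paragraph{Sliding on the half-line.}
Assume \eqref{glob} and set
\[
\mathcal F(u)=\mathcal E(u)+\int_\Omega\Big(\widehat\pi(u)+\frac{\gamma b}2u^2-\gamma\kappa^*u\Big).
\]
Identity \eqref{chain} becomes
\begin{equation}\label{F}
\frac d{dt}\mathcal F(\ph)+\|\dt\ph\|_*^2=\gamma\langle\dt\ph,\kappa\rangle.
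\end{equation}
By \eqref{E1} there is $R\ge1$, independent of $\rho$, such that
\begin{equation}\label{adm}
\mathcal F(\ph(t))\le R,\qquad\|\kappa(t)\|\le R
\end{equation}
for $t\in[0,1]$. Call a time $t\ge0$ \emph{admissible} if \eqref{adm} holds at $t$.

On functions of mean $m_0$, \eqref{glob} gives $\mathcal F(u)\ge\frac\nu4\|\nabla u\|^2-c$. So at admissible times $\|\ph\|_V$, $\|\hb(\ph)\|_1$ and $\|\chi\|$ are bounded. Thus the problem restarted at any admissible time satisfies \eqref{M} with one fixed constant $M'$.

We may suppose $\delta\le1$. Let $\rho$ exceed the threshold found above for $T=2$, $\delta$ and $M'$. Then $\kappa=0$ on $[\delta,2]$. If $\kappa=0$ on $[\delta,n+1]$ for an integer $n\ge1$, then \eqref{F} shows that $n$ is admissible. Restarting at time $n$ gives $\kappa=0$ on $[n+1,n+2]$. Induction completes the proof.\qed

\section{Reaching time and uniqueness}
We prove Theorem~\ref{T:time}.

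\paragraph{The initial layer.}
We first show that
\begin{equation}\label{g34}
\|g(t)\|_X\le c_1t^{-3/4}\qquad\text{for a.e. }t\in(0,T).
\end{equation}
In cases (i) and (iii) this is contained in \eqref{gH}--\eqref{gV}. In case (ii) we use Lemma~\ref{L:H} with $\tau=s$ and $s'=T$. It is enough to check its hypothesis with $L\le cs^{-1/2}$.

Under \eqref{quintic} this follows from \eqref{agmon}, \eqref{E1} and \eqref{E4}, which give $\|\ph(t)\|_\infty^4\le ct^{-1/2}$.

Under \eqref{sep0}, choose a compact interval $K\subset D(\beta)$ whose interior contains $\ph_0(\overline\Omega)$. Let $P$ be the projection onto $K$. Then $F=(\beta+\pi_b)\circ P$ is bounded and Lipschitz. Keeping the function $\kappa$ of the given solution, consider
\[
v(t)=e^{-\nu t\Lambda^2}\ph_0-\int_0^t\Lambda e^{-\nu(t-s)\Lambda^2}y(s)\,ds,\qquad y:=F(v)-\gamma(\kappa+\kappa^*).
\]
The operator $\Lambda e^{-\nu t\Lambda^2}$ has norm at most $ct^{-1/2}$ from $H$ to $H$, and at most $ct^{-1}$ from $H$ to $W$. By the contraction principle there is a solution $v\in C^0([0,T];H)$, and $\|y\|_{L^\infty(0,T;H)}\le c$ by \eqref{E1}.

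Linear regularity for $\dt v+\nu\Lambda^2v=-\Lambda y$ first gives $v\in L^2(0,T;W)$, so that $y\in L^2(0,T;V)$. It then gives $v\in H^1(0,T;V^*)\cap L^\infty(0,T;V)$ and $\Lambda v\in L^2(0,T;V)$. By \eqref{agmon},
\[
\|v(t)-\ph_0\|_\infty\le c\|e^{-\nu t\Lambda^2}\ph_0-\ph_0\|_W+c\int_0^t(t-s)^{-7/8}ds.
\]
Hence $v$ takes values in $K$ up to a time $t_0>0$ independent of $\rho$ and of the solution. On $(0,t_0)$, $v$ solves the phase equation with input $\kappa$, so $v=\ph$ by Lemma~\ref{L:stab}. For $t\ge t_0$ we use \eqref{E4} and Lemma~\ref{L:sep}. Thus $L$ can be taken independent of $s$, and \eqref{g34} is proved.

\paragraph{The reaching time.}
Let $\rho$ be large and $t_\rho=(c_1/\rho)^{4/3}$. Let $T_0$ and $T_1$ be the first zeros of $\kappa$ in $[0,T]$ and in $[t_\rho,T]$, respectively. By (A), (B) and \eqref{g34},
\[
T_0\le T^*\le T_1\le t_\rho+c_0/\rho\le c/\rho.
\]
Now \eqref{off} gives $\rho(T_1-t_\rho)\le\|\kappa_0\|_X+c\rho^{-1/4}$. Since $\rho t_\rho=c\rho^{-1/3}$, the inequality in \eqref{time} follows.

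For the lower bound, fix $z\in W$ with $\|z\|_X\le1$. Test \eqref{K} by $z$ if $X=H$, and by $(I+\Lambda)^{-1}z$ if $X=V^*$. Integrating over $(0,T_0)$ and using \eqref{E1} and \eqref{gint}, we get
\[
(\kappa_0,z)_X\le\rho T_0+cT_0^{1/4}+cT_0\|z\|_W.
\]
Let $\rho\to\infty$ and then take the supremum over $z$. As $W$ is dense in $X$, we obtain $\liminf\rho T_0\ge\|\kappa_0\|_X$, uniformly over solutions. This proves \eqref{time}.

\paragraph{Uniqueness.}
If $\kappa_0\ne0$ and $\rho$ is large, the lower bound gives $T_0>t_\rho$. Hence $T_0=T^*$ for every solution. Take two solutions with reaching times $T_1^*\le T_2^*$, and put
\[
u=\ph_1-\ph_2,\qquad e=\chi_1-\chi_2+\ell u,\qquad\text{so that}\quad\kappa_1-\kappa_2=e-(\ell-b)u.
\]
Fix $t<T_1^*$. On $[0,t]$ both $\|\kappa_i\|_X$ are bounded away from zero. Therefore $\|\sigma_1-\sigma_2\|_{V^*}\le C(\|e\|+\|u\|)$ there, where $C$ may depend on $t$, $\rho$ and the solutions. Testing $\dt e+\Lambda e=\ell\Lambda u-\rho(\sigma_1-\sigma_2)$ by $e$, and recalling \eqref{stab}, we find
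\[
\frac d{dt}\|e\|^2\le C\big(\|e\|^2+\|\nabla u\|^2\big),\qquad
\frac d{dt}\|u\|_*^2+\nu\|\nabla u\|^2\le C\big(\|u\|_*^2+\|e\|^2\big).
\]
Add a large multiple of the second inequality to the first. Gronwall's lemma gives $e=u=0$ on $[0,t]$, hence on $[0,T_1^*]$, and so $T_1^*=T_2^*$. Afterwards $\kappa_1=\kappa_2=0$, and \eqref{stab} gives $u=0$. Thus $\ph$ and $\chi$ are unique, and \eqref{P1} determines $\sigma$.\qed

\section{Sliding mode control -- General potentials}
We prove Theorem~\ref{T:gen}, so $X=H$.

\paragraph{Proof of (a).}
If $\rho>2c_0/\delta$, then $\kappa(s)=0$ for some $s\in[\delta/2,\delta]$. By \eqref{ups},
\[
\Upsilon'+\frac\rho2\mathbf 1_{\{\Upsilon>0\}}\le\Big(\|g\|-\frac\rho2\Big)_+\le8\rho^{-3}\|g\|^4.
\]
Integrate from $s$, and use $\int_{\delta/2}^T\|g\|^4\le c\delta^{-2}$, which follows from \eqref{gint}.\qed

\paragraph{Proof of (b).}
We use admissible times as defined by \eqref{adm}, and set $d_n=\int_n^{n+1}\|\dt\ph\|_*^2$. As in \cite{AW}, the point is that states close to equilibrium are separated from the endpoints of $D(\beta)$.

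\emph{Claim.} There are $\eps,\rho_1>0$ such that, if $\rho>\rho_1$, $n-1$ is admissible and $d_n\le\eps$, then $\kappa=0$ on $[n,n+1]$.

Suppose not. After time shifts, we obtain gains $\rho_j\to\infty$ and solutions on $[0,2]$ with data bounded by $M'$, such that $\int_1^2\|\dt\ph_j\|_*^2\to0$ and $\kappa_j\not\equiv0$ on $[1,2]$. By \eqref{E2} and \eqref{E4}, $\ph_j$ is bounded in $W^{1,\infty}(\frac12,2;V^*)\cap L^\infty(\frac12,2;W)$. A subsequence therefore converges uniformly on $\overline\Omega\times[\frac12,2]$. On $[1,2]$ the limit is a function $u\in W$ independent of time.

By \eqref{E4} we may also assume that $\mu_j$ and $\xi_j$ converge weakly in $L^2(1,2;V)$ and $L^2(1,2;H)$. The limit $\mu$ has zero gradient, and $\kappa_j\to0$ in $L^\infty(1,2;H)$ by part (a). By maximal monotonicity, for a.e.\ $t\in(1,2)$,
\[
\nu\Lambda u+\beta(u)=\mu(t)-\pi_b(u)+\gamma\kappa^*\in L^\infty(\Omega).
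\]
So $\beta(u)$ is bounded by \eqref{Lp}. Since $u$ is continuous and the graph of $\beta$ is closed, $u(\overline\Omega)$ is a compact subset of the open interval $D(\beta)$.

By uniform convergence there are $\tau\in(0,\frac14)$ and a compact interval in $D(\beta)$ containing the values of $\ph_j$ on $\overline\Omega\times[1-2\tau,2]$ for all large $j$. Lemma~\ref{L:H} bounds $\|g_j\|$ on $(1-\tau,2)$ independently of $j$. By (A) and (B), $\kappa_j=0$ on $[1,2]$ for large $j$. This contradiction proves the claim.

The times $0$ and $1$ are admissible. Suppose that $n-1$ and $n$ are admissible. Part (a) and \eqref{E3}, applied on $[n-1,n+1]$, give
\[
\sup_{[n,n+1]}\|\kappa\|+\gamma\int_n^{n+1}|(\dt\ph,\kappa)|\le c\rho^{-3}\le\min\{1,\eps/2\}
\]
for $\rho>\rho^*$, where $\rho^*\ge\rho_1$ does not depend on $n$. If $d_n\le\eps$, the integral vanishes by the claim. Whether or not $d_n\le\eps$, \eqref{F} therefore yields
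\[
\mathcal F(\ph(n+1))+\tfrac12d_n\le\mathcal F(\ph(n)).
\]
Hence $n+1$ is admissible, and this inequality holds for all $n\ge1$. Since $\mathcal F$ is bounded below on functions of mean $m_0$, we have $\sum_nd_n<\infty$. Thus the claim applies to all large $n$.\qed

\section{Sliding mode control -- A counterexample}
We prove Theorem~\ref{T:cex}. We construct a sliding solution that reaches the obstacle on a whole ball at time $t_1$, while mass is still flowing into that ball. This will be incompatible with a bound for $\dt\ph$ in $H$.

\paragraph{Construction of the data.}
Here $\pi_b(r)=pr$ with $p=\gamma b-k_0$. Let $w$ be a Neumann eigenfunction with $\Lambda w=\lambda w$, $\lambda>0$ and $\|w\|_\infty=1$. It has mean zero, so it is positive somewhere. Choose $\psi\in C_c^\infty(\Omega)$, supported in $\{w>0\}$, such that $0\le\psi\le1$ and $B:=\{\psi=1\}$ is a closed ball of positive radius. With $\omega=\lambda(\nu\lambda+p)$, define
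\[
\theta(t)=-\eps\int_t^{t_1}e^{\omega(t_1-s)}ds,
\]
where $\eps>0$ is so small that $|\theta|\le\frac12$ on $[-1,t_1]$. Then $\theta'+\omega\theta=\eps$, $\theta(t_1)=0$, and $\theta<0$ before $t_1$. Set
\begin{equation}\label{data}
\bar\ph(t)=\psi+\theta(t)w,\qquad\gamma\kappa^*=\nu\Lambda\psi+p\psi+\frac\eps\lambda w,\qquad\bar\chi=\kappa^*-b\bar\ph.
\end{equation}
We have $|\bar\ph|<1$ on $\overline\Omega\times[-1,t_1)$ and $m(\bar\ph)=m(\psi)\in(0,1)$. Moreover
\[
\bar\mu:=\nu\Lambda\bar\ph+p\bar\ph-\gamma\kappa^*=-\frac{\theta'}\lambda w,\qquad\text{so that}\quad\dt\bar\ph+\Lambda\bar\mu=0.
\]
Thus $\bar\ph$ solves the phase equation on $[-1,t_1]$ with $\kappa=0$ and $\xi=0$. The corresponding function $\bar g$ in \eqref{K} is bounded in $H$. If $\rho\ge\sup\|\bar g\|$, the choice $\bar\sigma=\bar g/\rho$ gives a solution of \eqref{P1}--\eqref{P3} on $[-1,t_1]$. We take $\ph_0=\bar\ph(0)$ and $\chi_0=\bar\chi(0)$.

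\paragraph{Sliding up to time $t_1$.}
Extend any solution with these data to $[-1,T]$ by the explicit solution. The estimates of Sections 4--6 apply with initial time $-1$. In particular $\ph\in L^\infty(0,T;W)$, and by \eqref{agmon} $\ph$ is continuous on $\overline\Omega\times[-1,T]$.

Let $t_2$ be the largest time in $[0,t_1]$ such that $\kappa=0$ on $[-1,t_2]$. By Lemma~\ref{L:stab}, $\ph=\bar\ph$ up to $t_2$. If $t_2<t_1$, continuity gives $|\ph|<1$ on $\overline\Omega\times[-1,t_3]$ for some $t_3\in(t_2,t_1)$. Apply Lemma~\ref{L:H} in the shifted time variable, with $L=0$ and $s=\tau=\frac12$. It gives $\|g\|\le c$ a.e.\ in $(0,t_3)$, with $c$ independent of $\rho$ and $t_3$. For $\rho\ge c$, property (B) contradicts the choice of $t_2$. Hence $\kappa=0$ on $[0,t_1]$ and $\ph(t_1)=\psi$.

\paragraph{Loss of sliding.}
Suppose that $\kappa=0$ on $(t_1,t_1+\tau)$. There \eqref{K} reduces to
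\[
(\ell-b)\dt\ph=b\Lambda\ph-\Lambda\kappa^*-\rho\sigma.
\]
Since $b\ne\ell$, there is a finite $C$ such that
\begin{equation}\label{lip}
\|\ph(t)-\psi\|\le C(t-t_1),\qquad t_1<t<t_1+\tau.
\end{equation}
Let $\eta\in C_c^\infty(\Omega)$ satisfy $0\le\eta\le1$ and $\eta=1$ near $B$. The support of $\Lambda\eta$ is compact and disjoint from $B$. By continuity, $|\ph|<1$ and hence $\xi=0$ on this support for $t$ close to $t_1$. For almost every such $t>t_1$,
\[
\frac d{dt}(\ph,\eta)=-(\mu,\Lambda\eta)=-\nu(\ph,\Lambda^2\eta)-(p\ph-\gamma\kappa^*,\Lambda\eta).
\]
By \eqref{data}, the right-hand side tends to $\frac\eps\lambda(w,\Lambda\eta)=\eps(w,\eta)$ as $t\searrow t_1$.

On the other hand, $\ph\le1=\psi$ on $B$. So \eqref{lip} gives
\[
(\ph(t)-\psi,\eta)\le C(t-t_1)\|\eta\|_{L^2(\Omega\setminus B)}.
\]
Dividing by $t-t_1$ and letting $t\searrow t_1$, we obtain $\eps(w,\eta)\le C\|\eta\|_{L^2(\Omega\setminus B)}$. Finally, let the support of $\eta$ shrink to $B$. This gives $\int_Bw\le0$, which is impossible because $w>0$ on $B$.\qed

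\begin{thebibliography}{99}

\bibitem{AW} H.\ Abels and M.\ Wilke, Convergence to equilibrium for the Cahn--Hilliard equation with a logarithmic free energy, Nonlinear Anal. {\bf 67} (2007), 3176--3193.

\bibitem{BCGMR} V.\ Barbu, P.\ Colli, G.\ Gilardi, G.\ Marinoschi and E.\ Rocca, Sliding mode control for a nonlinear phase-field system, SIAM J. Control Optim. {\bf 55} (2017), 2108--2133.

\bibitem{Bre} H.\ Brezis, ``Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert'', North-Holland, Amsterdam, 1973.

\bibitem{Cag} G.\ Caginalp, The dynamics of a conserved phase field system: Stefan-like, Hele-Shaw, and Cahn--Hilliard models as asymptotic limits, IMA J. Appl. Math. {\bf 44} (1990), 77--94.

\bibitem{CH} J.\ W.\ Cahn and J.\ E.\ Hilliard, Free energy of a nonuniform system I. Interfacial free energy, J. Chem. Phys. {\bf 28} (1958), 258--267.

\bibitem{CGM} P.\ Colli, G.\ Gilardi and G.\ Marinoschi, Solvability and sliding mode control for the viscous Cahn--Hilliard system with a possibly singular potential, arXiv:2004.00982.

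\bibitem{CGMR} P.\ Colli, G.\ Gilardi, G.\ Marinoschi and E.\ Rocca, Sliding mode control for a phase field system related to tumor growth, arXiv:1706.03564.

\bibitem{CM} P.\ Colli and D.\ Manini, Sliding mode control for a generalization of the Caginalp phase-field system, arXiv:1911.01481.

\bibitem{Col16} M.\ Colturato, Solvability of a class of phase field systems related to a sliding mode control problem, Appl. Math. {\bf 61} (2016), 623--650.

\bibitem{Col} M.\ Colturato, On a class of conserved phase field systems with a maximal monotone perturbation, Appl. Math. Optim., doi:10.1007/s00245-017-9415-3; arXiv:1609.00127.

\bibitem{Col20} M.\ Colturato, Sliding mode control for a diffuse interface tumor growth model coupling a Cahn--Hilliard equation with a reaction-diffusion equation, CVGMT paper 4658.

\bibitem{GGG} C.\ G.\ Gal, A.\ Giorgini and M.\ Grasselli, The separation property for 2D Cahn--Hilliard equations: local, nonlocal and fractional energy cases, Discrete Contin. Dyn. Syst. {\bf 43} (2023), 2270--2304.

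\bibitem{GMS} G.\ Gilardi, A.\ Miranville and G.\ Schimperna, On the Cahn--Hilliard equation with irregular potentials and dynamic boundary conditions, Commun. Pure Appl. Anal. {\bf 8} (2009), 881--912.

\bibitem{LP} S.-O.\ Londen and H.\ Petzeltov\'a, Regularity and separation from potential barriers for the Cahn--Hilliard equation with singular potential, J. Evol. Equ. {\bf 18} (2018), 1381--1393.

\bibitem{MZ} A.\ Miranville and S.\ Zelik, Robust exponential attractors for Cahn--Hilliard type equations with singular potentials, Math. Methods Appl. Sci. {\bf 27} (2004), 545--582.

\bibitem{Orl} Y.\ V.\ Orlov, Discontinuous unit feedback control of uncertain infinite-dimensional systems, IEEE Trans. Automat. Control {\bf 45} (2000), 834--843.

\bibitem{Sim} J.\ Simon, Compact sets in the space $L^p(0,T;B)$, Ann. Mat. Pura Appl. (4) {\bf 146} (1987), 65--96.

\end{thebibliography}
\end{document}
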